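# When Unlabeled Data Mislead Variational Clustering: The Threshold Exponent for Balanced Poisson Factor Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Electronic health records (EHR) supply many unlabeled patients and few labeled ones. The SCORE method of Wang et al. (2025) combines the two by fitting a Poisson factor mixture, with $p$ codes and $q$ latent factors, through Expectation-Maximization (EM) with a diagonal Gaussian variational approximation. Its guarantee requires the class separation $\psi$ to exceed a constant. We determine how far this requirement can be relaxed.

We assume balanced classes independent of the covariates, bounded $\psi$, polynomial growth with $q\ll p^{2/5}$, $N\ge q^3$ subjects, exact M-steps, and enough labels $n$ for an accurate supervised start. The deciding comparison is between $\Gamma=n/N+\psi^6$ and $q/p$. If $\Gamma$ is polynomially larger, SCORE estimates the class effect with vanishing relative error for every incoherent loading matrix. If $\Gamma$ is polynomially smaller, we construct loadings for which SCORE leaves its accurate start and settles at a spurious separation of order $(q/p)^{1/6}$. The model is correctly specified, and the failure occurs in every orthonormal basis of the embedding space.

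For a suitable basis and class effect, the supervised classifier asymptotically attains all of the oracle's advantage over guessing, while SCORE attains none. In part of the same regime, a two-step estimator achieves the minimax rate up to subpolynomial factors.

## 1 Introduction

### 1.1 Background

Clinical labels require chart review or a linked registry, whereas code counts exist for an entire cohort. Wang et al. (2025) exploit this imbalance with the Poisson-Adapted Latent factor Mixture (PALM) model. Their SCORE algorithm fits the labeled patients first. It then runs EM on the whole cohort, replacing each patient's latent posterior by a Gaussian variational approximation (GVA) with diagonal covariance.

They bound the resulting error by $\psi\sqrt{q/N}+\psi q^{2-\epsilon}/p^{1-\epsilon}$, provided that the signal-to-noise ratio (SNR) $\psi^2$ exceeds a constant. In that regime the approximation adds a small error, and more unlabeled records improve the bound.

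A subtle phenotype need not be so well separated. It is therefore useful to know whether the SNR condition is only a convenience of the proof. We show that, for balanced classes, it can be weakened by a polynomial factor but cannot be removed. Below the threshold, adding unlabeled records can destroy an estimate that was already accurate.

### 1.2 Related Work

Hall et al. (2011a,b) established consistency and asymptotic normality of GVA in a Poisson model with one random effect. Katsevich and Rigollet (2024) bounded the error of full-covariance GVA for a single posterior. More recently, Plummer (2026) identified posterior functionals with first-order mean-field bias, and Cui and Xu (2026) analyzed the exact marginal likelihood with a fixed number of factors. These results do not address how variational error accumulates over the iterations of a weakly identified mixture.

For exact EM, Dwivedi et al. (2020) found the contraction factor $1-c\theta^6$ when a univariate symmetric mixture with unknown variance is fitted to Gaussian data. They also obtained a cubic bound on the sampling perturbation. We extend both ideas to a nonzero signal, covariates and growing dimension. Davis et al. (2021) studied clustering with unknown covariance, and Serov et al. (2026) studied the interaction of SNR with a misspecified variance. Ţifrea et al. (2023) gave semi-supervised lower bounds for known covariance.

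Unlabeled data can be harmful under model misspecification (Cozman et al., 2003). Variational EM favors parameters at which its bound is tight (Turner and Sahani, 2011), and Yacoby et al. (2020) exhibited related failures in semi-supervised autoencoders.

The closest instability result is that of Ghorbani et al. (2019). They show that mean-field inference for topic models reports structure when the data cannot reveal any. In our setting the labels have already revealed the structure, and the algorithm discards it. The mechanism is the discrepancy between mean-field and linear-response covariances, familiar from Giordano et al. (2015). To our knowledge, neither the threshold below nor the long-run behavior of the iterates has been derived before.

### 1.3 Our Contribution

All results hold under Assumptions 1–3, which formalize the restrictions listed in the abstract.

**A matching threshold.** SCORE has vanishing relative error when $n/N+\psi^6\gg q/p$, and we compute its variational bias. An explicit example fails whenever $n/N+\psi^6\ll q/p$. Thus $(q/p)^{1/6}$ is, in exponent, the smallest separation that makes arbitrarily large polynomial cohorts safe.

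**A description of the failure.** We follow the iterates from the supervised estimator and determine the size and limiting subspace of the spurious class effect. In the example, if sampling noise dominates the supervised error, even an oracle stopping time cannot improve on that error to first order.

**A separation from what is statistically possible.** No estimator can beat the rate $\sqrt{q/(n+N\psi^6)}$. A two-step method attains this rate, up to subpolynomial factors, in part of the region where SCORE fails.

## 2 Methods

### 2.1 Model Setup

Each subject has counts $X\in\mathbb N^p$, covariates $U\in\mathbb R^r$ with $r$ fixed, and a label $Y\in\{0,1\}$. The PALM model is

$$
\begin{aligned}
&X_j\mid\xi\sim\mathrm{Poisson}(e^{V_j^\top\xi})\ \text{independently},\qquad \xi=B(1,U^\top,Y)^\top+W,\\
&W\sim\mathcal N(0,\Lambda),\qquad \Pr(Y=1\mid U)=\operatorname{expit}\{b^\top(1,U^\top)^\top\},
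\end{aligned}
$$

where $W$ is independent of $(U,Y)$. We observe $N$ independent subjects, of whom the first $n$ are labeled. Put

$$h=p/q,\qquad a=q/p,\qquad \alpha=n/N .$$

The known matrix $V\in\mathbb R^{p\times q}$ has rows $V_j^\top$ and satisfies $V^\top V=hI$.

The parameter $\theta=(B,\Lambda,b)$ has true value $\theta_0$. The last column $B_Y$ of $B$ is the class effect. Its standardized size and direction are

$$\psi=\|\Lambda_0^{-1/2}B_{Y,0}\|,\qquad v=\Lambda_0^{-1/2}B_{Y,0}/\psi .$$

### 2.2 The EM-GVA Algorithm

For a prior $\mathcal N(\mu,\Lambda)$ and a variational law $\mathcal N(e,S)$ with $S=\operatorname{diag}(s)$, the evidence lower bound of subject $i$ is, up to a constant,

$$G_i(e,s;\mu,\Lambda)=\mathcal L_i(e,s)-\mathrm{KL}\{\mathcal N(e,S)\,\|\,\mathcal N(\mu,\Lambda)\},$$

where

$$\mathcal L_i(e,s)=X_i^\top Ve-\sum_j\exp\big(V_j^\top e+\tfrac12V_j^\top SV_j\big).$$

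Let $\mu_{iy}=B(1,U_i^\top,y)^\top$. Given class weights $\gamma_{iy}$, the **M-step** maximizes

$$\sum_{i,y}\gamma_{iy}\big\{G_i(e_{iy},s_{iy};\mu_{iy},\Lambda)+\log\Pr(Y=y\mid U_i;b)\big\}$$

over all model and variational parameters. The constraints are

$$\|B\|\le K_B\sqrt q,\qquad \|V\mu_{iy}\|_\infty\le K_B\sqrt{\log h},\qquad \|V(e_{iy}-\mu_{iy})\|_\infty\le K_M\sqrt{\log h}.$$

We allow any global maximizer. The **E-step** retains the observed labels and gives each unlabeled subject the weights

$$\gamma_{iy}\propto\Pr(Y=y\mid U_i;b)\exp\big\{\max_{e,s}G_i(e,s;\mu_{iy},\Lambda)\big\},$$

with the same constraint on $e$.

The supervised estimator $\widetilde\theta$ is one M-step on the labeled subjects. SCORE starts there and returns $\widehat\theta_T$ after $T$ iterations.

For comparison, the **two-step estimator** first computes each subject's unconstrained variational mean under the fixed prior $\mathcal N(0,I)$. It then treats these vectors as observations of $\xi_i$ and runs ordinary semi-supervised Gaussian EM, starting from the labeled fit.

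### 2.3 The Variational Drift

Let $H(\xi)=V^\top\operatorname{diag}(e^{V\xi})V$, and let $\operatorname{Diag}H$ denote its diagonal part. With $\xi^\circ=B_0(1,U^\top,\tfrac12)^\top+W$, define

$$M=\Lambda_0^{-1/2}\,\mathbb E\big[H(\xi^\circ)^{-1}-\{\operatorname{Diag}H(\xi^\circ)\}^{-1}\big]\,\Lambda_0^{-1/2}.$$

A variational mean responds to a shift in its prior mean through $H^{-1}$. The M-step, however, adds only $(\operatorname{Diag}H)^{-1}$ to the within-class covariance. Exact EM uses the posterior covariance in both places, so the two effects on the class log-odds cancel. The matrix $M$ measures what remains under GVA.

Since $(H^{-1})_{kk}\ge1/H_{kk}$, the matrix $M$ has a positive eigenvalue unless $H(\xi^\circ)$ is almost surely diagonal.

## 3 Theoretical Analysis

Limits are taken as $h\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $x\lesssim y$ for $x\le h^{o(1)}y$, and $\widetilde O(y)$ for a term whose norm is $\lesssim y$. We write $x\ll y$ if $x\le h^{-c}y$ for some constant $c>0$. The symbols $O$, $o$ and $\asymp$ have their usual meanings.

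Except in Proposition 1(i), conclusions about estimators hold with probability tending to one, simultaneously over the stated iteration numbers. Define

$$\mathrm{Err}(\theta)=\|B-B_0\|+\|\Lambda-\Lambda_0\|+\|b-b_0\|,$$

$$r_0=q^{3/2}/p,\qquad r_n=\sqrt{q/n}+r_0,\qquad r_N=\sqrt{q/N}+r_0 .$$

For bounded $\psi$, the loss used by Wang et al. lies between $\|B_Y-B_{Y,0}\|$ and a constant multiple of $\mathrm{Err}$. Our upper and lower bounds therefore apply to it as well.

**Assumption 1.**

1. $U$ is bounded, and the second moment matrix of $(1,U^\top)^\top$ has eigenvalues bounded away from zero.
2. $\max_j\|V_j\|\le C_V$, and $\kappa^{-1}I\preceq\Lambda_0\preceq\kappa I$.
3. $B_0$ satisfies the two constraints on $B$, throughout the support of $U$, with $K_B/2$ in place of $K_B$.
4. $K_M$ is a sufficiently large constant.

**Assumption 2.** $b_0=0$ and $\psi=O(1)$.

**Assumption 3.** For a fixed $\epsilon>0$,

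$$h^\epsilon\le q\le h^{2/3-\epsilon},\qquad \max(n,q^3)\le N\le h^{1/\epsilon},\qquad \psi\ge h^\epsilon r_n .$$

**Remark 1.** Assumption 1 is the regularity setting of Wang et al., with the truth placed strictly inside the constraints. The algorithm does not know that $b_0=0$ and estimates all of $b$. The upper bound on $q$ amounts to $q\ll p^{2/5}$. The last inequality in Assumption 3 ensures an accurate start, as our first theorem shows.

**Theorem 1 (Supervised estimation).** *Under Assumptions 1–3, $\mathrm{Err}(\widetilde\theta)\lesssim r_n\ll\psi$. If also $r_0\ll\sqrt{q/n}$, then*

$$\|\Lambda_0^{-1/2}(\widetilde B_Y-B_{Y,0})\|=\{2+o(1)\}\sqrt{q/n}.$$

We next reduce an iteration to an update of one vector $\omega_t=(g_t,w_t)\in\mathbb R^{r+1}\times\mathbb R^q$. This vector, defined in Appendix A.6, records the cross moments of the soft labels with whitened covariates and embeddings. Its target is

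$$\omega_0=(0,w_0),\qquad w_0=\tfrac12\Sigma_0^{-1/2}B_{Y,0},\qquad \Sigma_0=\Lambda_0+\tfrac14B_{Y,0}B_{Y,0}^\top,$$

so that $\|w_0\|^2=\psi^2/(4+\psi^2)$.

Fix a small constant $c_0$ with $\|w_0\|\le1-2c_0$, and put $\mathcal D=\{\omega:\|g\|\le c_0,\ \|\omega\|\le1-c_0\}$. Let $\mathbf M=\operatorname{diag}(0,M)$. Finally, let $\Phi$ be the increment of population EM when $\xi$ is observed, defined in Appendix A.4.

**Lemma 1 (One EM-GVA iteration).** *Under Assumptions 1–3, $\omega_1=\omega_0+\widetilde O(r_n)$. Suppose that $\omega_1,\dots,\omega_t\in\mathcal D$, and set $\rho_t=\max(\psi,\|\omega_1\|,\dots,\|\omega_t\|)$ and $\eta=h^{-\epsilon/2}$. Then*

$$\omega_{t+1}=\omega_t+\mathbf M\omega_t+\alpha(\omega_0-\omega_t)+(1-\alpha)\Phi(\omega_t)+\widetilde O(r_N\rho_t^3+a\eta\rho_t+\alpha r_n).\tag{1}$$

*Moreover,*

$$\widehat B_{Y,t}=\frac{2\Sigma_0^{1/2}w_t}{1-\|g_t\|^2}+\widetilde O(r_N\rho_t+\alpha r_n),\qquad \mathrm{Err}(\widehat\theta_t)\lesssim\|\omega_t-\omega_0\|+r_N .\tag{2}$$

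In (1), the labels pull toward the truth at rate $\alpha$. Near the truth, $\Phi$ does so at a rate of order $\psi^6$. The drift $\mathbf M$ can push away at a rate of order $a$. Accordingly, define

$$\Gamma=\alpha+\psi^6,\qquad \mathcal E=\sqrt{\frac q{n+N\psi^6}}+r_0\,\frac{\alpha+\psi^3}{\Gamma}.$$

**Theorem 2 (Above the threshold).** *Under Assumptions 1–3, suppose that $\Gamma\gg a$ and $T\ge\Gamma^{-1}\log^2h$.*

*(i) We have $\mathrm{Err}(\widehat\theta_T)\lesssim\mathcal E+a\psi/\Gamma\ll\psi$.*

*(ii) If also $\Gamma\ll1$, then*

$$\Lambda_0^{-1/2}(\widehat B_{Y,T}-B_{Y,0})=\psi\Big\{\alpha I+\frac{\psi^6}{96}(I+3vv^\top)\Big\}^{-1}Mv+\widetilde O(\mathcal E)+o(a\psi/\Gamma).$$

For any fixed $\psi>0$, the bound in (i) is $\sqrt{q/N}+q^{3/2}/p$. Within our assumptions, this removes the SNR cutoff of Wang et al. and improves their variational term by a factor $\sqrt q$. Part (ii) shows how the bias grows as $\Gamma$ approaches $a$.

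**Theorem 3 (Below the threshold).** *Under Assumptions 1–3, suppose that $\Gamma\ll a$. Let $\mathcal U$ be an invariant subspace of $M$, with orthogonal projector $\Pi$. For constants $c,C>0$, assume that:*

- *the eigenvalues on $\mathcal U$ lie in $[m_-,m_+]\subset[ca,Ca]$;*
- *all other eigenvalues are at most $m_--ca$;*
- *$\|\Pi v\|\ge1/\log h$.*

*Then the following hold.*

*(i) For $T\ge h\log^3h$, the angle between $\Lambda_0^{-1/2}\widehat B_{Y,T}$ and $\mathcal U$ is $o(1)$, and*

$$\{96-o(1)\}\,m_-\le\|\Lambda_0^{-1/2}\widehat B_{Y,T}\|^6\le\{96+o(1)\}\,m_+ .$$

*In particular, $\|\widehat B_{Y,T}-B_{Y,0}\|\asymp(q/p)^{1/6}\gg\psi$.*

*(ii) If $\mathcal U=\mathbb R^q$ and $r_0\ll\sqrt{q/n}$, then*

$$\inf_{T\ge1}\|\Lambda_0^{-1/2}(\widehat B_{Y,T}-B_{Y,0})\|\ge\{2-o(1)\}\sqrt{q/n}.$$

The bounds in (i) depend only on $M$, so the reported separation is produced by the approximation. Part (ii) matches the supervised error in Theorem 1, including its constant.

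**Proposition 1 (Statistical benchmark).**

*(i) Fix $V,n,N,\psi$ as in Assumptions 1–3, with $\kappa\ge1+\psi^2/4$. For every estimator, there is an admissible $\theta_0$ with separation $\psi$ under which its error for $B_{Y,0}$ is at least $c\sqrt{q/(n+N\psi^6)}$ with probability at least $1/2$.*

*(ii) Under Assumptions 1–3, suppose that $r_0\psi^2\ll\Gamma$. After any $T\ge\Gamma^{-1}\log^2h$ iterations, the two-step estimator has $\mathrm{Err}\lesssim\mathcal E$.*

## 4 An Example Attaining the Threshold

Let $q\ge4$ be even and let $h$ be a multiple of three. Split $\mathbb R^q$ into $q/2$ coordinate planes. In each plane, take three unit vectors at mutual angles of $120^\circ$ and use each as the loading of $2h/3$ codes. The resulting matrix $V_*$ has unit rows and satisfies $V_*^\top V_*=hI$.

For an arbitrary orthogonal matrix $O$, set

$$V=V_*O,\qquad \Lambda_0=I,\qquad B_0=(-B_{Y,0}/2,\ 0,\ B_{Y,0}),\qquad b_0=0.\tag{3}$$

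Any covariate satisfying Assumption 1 may be used. As $O$ varies, $V/\sqrt h$ runs through all orthonormal bases of the same embedding subspace.

**Proposition 2.** *There are absolute constants $c,C>0$ such that $caI\preceq M\preceq CaI$ in (3), for every $O$. For a suitable choice $O_*$, the top eigenspace of $M$ is a plane, and its eigenvalue exceeds all others by at least $ca$.*

For a new subject, define the *advantage* of a fitted classifier as its probability of a correct label, given the training data, minus $1/2$. The oracle that knows $\theta_0$ and the subject's $\xi$ has advantage $\{1+o(1)\}\psi/\sqrt{8\pi}$ as $\psi\to0$. We classify with a fitted PALM model by thresholding its E-step probability at $1/2$.

**Corollary 1 (Estimation and phenotyping).** *Consider (3) under Assumptions 1–3, with $\Gamma\ll a$ and $T\ge h\log^3h$.*

*(i) For every $O$ and every direction of $B_{Y,0}$,*

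$$\|\widetilde B_Y-B_{Y,0}\|\ll\psi\ll\|\widehat B_{Y,T}-B_{Y,0}\|\asymp(q/p)^{1/6}.$$

*(ii) Take $O=O_*$, and let the projection of $v$ on the top eigenspace have norm $1/\log h$. The advantage, divided by that of the oracle, tends to $1$ for $\widetilde\theta$ and to $0$ for $\widehat\theta_T$.*

For a concrete scaling, take $q\asymp h^{1/10}$, $n\asymp h^{3/5}$, $N=h^2$ and $\psi=h^{-1/5}$. In every basis, the errors for the class effect are as follows.

| Method | Error |
|---|---|
| Two-step estimator | $\lesssim h^{-7/20}$, the minimax order |
| Supervised estimator | $\asymp h^{-1/4}$ |
| SCORE at its best stopping time | $\asymp h^{-1/4}$ |
| The estimate $B_Y=0$ | $h^{-1/5}$ |
| SCORE with $T\ge h\log^3h$ | $\asymp h^{-1/6}$ |

## 5 Discussion

When $\psi^6\ll q/p$, cohort size decides the outcome in our example. Within our assumptions, SCORE is accurate for $N\ll np/q$ and fails for $N\gg np/q$. This is consistent with the theorem of Wang et al., which excludes weak separation. It limits any extension of that theorem to a class containing the balanced models.

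The positive result does not cover unbalanced or covariate-dependent prevalence, diverging $\psi$, or $q$ between $p^{2/5}$ and $p^{1/2}$. We also leave open the window in which $\Gamma$ and $q/p$ differ by a subpolynomial factor. Finally, the threshold is a worst case over loadings, and a design with smaller $M$ may tolerate weaker signals.

## Appendix: Proofs

### A.1 Preliminaries

Write $\mathbb E_N$ and $\mathbb E_n$ for averages over all subjects and over the labeled subjects. Assumption 3 gives

$$\sqrt a\le q^{-1/2}\le\eta,\qquad r_0r_N\le2a\eta,\qquad r_N\le r_n\le\eta\psi,\qquad r_0=a\sqrt q\ll a^{2/3}.$$

Let $u^\circ$ be $(1,U^\top)^\top$ linearly transformed to have identity second moment. Put $\sigma=2Y-1$ and $d_0=B_{Y,0}/2$. For a matrix $\Theta_0$ we can then write $\xi=\Theta_0u^\circ+\sigma d_0+W$, where $u^\circ,\sigma,W$ are independent. Define

$$x^\circ=\Sigma_0^{-1/2}(\sigma d_0+W),\qquad \chi^\circ=(u^\circ,x^\circ).$$

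The vector $\chi^\circ$ is sub-Gaussian, with $\mathbb E\chi^\circ\chi^{\circ\top}=I$ and $\mathbb E\sigma\chi^\circ=\omega_0$.

Let $\lambda_i=e^{V\xi_i}$, $H_i=H(\xi_i)$ and $\nu_i=H_i^{-1}V^\top(X_i-\lambda_i)$. Except with probability $h^{-4-1/\epsilon}$, Gaussian tail bounds give

$$\|VW_i\|_\infty\le C\sqrt{\log h},\qquad\|W_i\|\lesssim\sqrt q.\tag{4}$$

On this event, $\lambda_{ij}^{\pm1}\lesssim1$ and $\|H_i^{-1}\|\lesssim a$. Conditionally on such a $\xi_i$, Bernstein's inequality for Poisson sums gives, with the same failure probability,

$$\|V^\top(X_i-\lambda_i)\|\lesssim\sqrt p,\qquad\|\nu_i\|\lesssim\sqrt{qa},\qquad\|V\nu_i\|_\infty\lesssim\sqrt a.\tag{5}$$

For the last bound, both the variance and the coefficients of $V_j^\top\nu_i$ are $\widetilde O(a)$.

We work on the event that (4) and (5) hold for all subjects. Inside expectations, we set $\nu=0$ when they fail. Then $\|\nu\|\le1$. By Cauchy–Schwarz and the Poisson variance formula,

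$$\mathbb E(\nu\mid U,Y,W)=\widetilde O(a),\qquad\mathbb E(\nu\nu^\top\mid U,Y,W)=\widetilde O(a).\tag{6}$$

### A.2 The Variational Solution for One Subject

**Lemma 2.** *Uniformly over $\|\mu\|\lesssim\sqrt q$ and positive definite $P=\Lambda^{-1}$ with $\|P\|=O(1)$, the unique unconstrained maximizer of $G_i$ satisfies*

$$e=\xi_i+\nu_i+\widetilde O(r_0),\qquad S=(\operatorname{Diag}H_i)^{-1}+\widetilde O(a^{3/2}).\tag{7}$$

*The means under two such priors satisfy*

$$e-e'=H_i^{-1}P(\mu-\mu')+\widetilde O\big(a^{3/2}\|\mu-\mu'\|+r_0\|P-P'\|\big).\tag{8}$$

*Proof.* Drop the index $i$. The function $G$ is strictly concave in $(e,s)$ and tends to $-\infty$ at the boundary and at infinity. Let $Q=(V_{jk}^2)_{j,k}$. Its row sums are at most $C_V^2$ and its column sums equal $h$, so $\|Q\|\le C_V\sqrt h$. With $A=\exp(Ve+Qs/2)$, the stationarity equations are

$$V^\top(X-A)=P(e-\mu),\qquad 1/s_k=P_{kk}+(Q^\top A)_k.\tag{9}$$

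Put $\delta=e-\xi$ and maximize first over $s$. For $\|\delta\|\le1$, the second equation gives $s_k\lesssim a$. The gradient of the concave profiled objective is therefore

$$V^\top(X-\lambda)-V^\top\operatorname{diag}(\lambda)(e^{V\delta}-1)+\widetilde O(\sqrt q).$$

Its inner product with $\delta$ is at most $\widetilde O(\sqrt p)\|\delta\|-h^{1-o(1)}\|\delta\|^2$. This is negative on the unit sphere. Hence the maximizer is inside that sphere and satisfies $\|\delta\|\lesssim\sqrt{qa}$.

Expanding the exponential and using $\|V\delta\|\lesssim\sqrt q$ gives

$$\|\delta-\nu\|\lesssim\sqrt{qa}\,\|V\delta\|_\infty+r_0,\qquad \|V\delta\|_\infty\lesssim\sqrt a+\|\delta-\nu\|.$$

Since $qa\ll1$, we obtain $\|\delta-\nu\|\lesssim r_0$ and $A_j=\lambda_j\{1+\widetilde O(\sqrt a)\}$. This proves (7).

For two priors, the mean value theorem gives

$$A-A'=\operatorname{diag}(\bar A)\{V(e-e')+Q(s-s')/2\},\qquad \bar A_j=\lambda_j\{1+\widetilde O(\sqrt a)\}.$$

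Subtracting the second equations in (9), and absorbing a term $\widetilde O(a)\|s-s'\|$, yields

$$\|s-s'\|\lesssim a\|e-e'\|+a^2\sqrt q\,\|P-P'\|.$$

Subtracting the first equations now gives

$$V^\top\operatorname{diag}(\bar A)V(e-e')=P(\mu-\mu')+\widetilde O\big(\|e-e'\|+\sqrt q\,\|P-P'\|\big).$$

The matrix on the left is $H+\widetilde O(h\sqrt a)$, and (8) follows. ∎

### A.3 The M-step and Proof of Theorem 1

Let $\mathbb E_\gamma$ denote the average over subjects and the two values of $\sigma$, using the M-step weights.

**Lemma 3.** *Suppose that the $\mathbb E_\gamma$ second moment matrix of $(u^\circ,\sigma,\xi-\Theta_0u^\circ)$ has eigenvalues bounded away from zero and infinity. Then the maximum over $(B,\Lambda,e,s)$ in the M-step is attained. At every maximizer:*

- *$\|B-B_0\|$, $\|\Lambda\|$ and $\|\Lambda^{-1}\|$ are $O(1)$;*
- *the variational parameters with positive weight are those of Lemma 2;*
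- *$B$ is the weighted least-squares fit of $e$, and $\Lambda$ is the residual second moment plus $\mathbb E_\gamma S$.*

*The constraint in the following E-step is inactive.*

*Proof.* Relax the constraints to $\|Ve\|_\infty\le(K_B+K_M)\sqrt{\log h}$, leaving $B$ free. For fixed $(e,s)$, the optimal $(B,\Lambda)$ are as stated. The profiled objective is

$$\mathbb E_\gamma\{\mathcal L_i(e,s)+\tfrac12\log\det S\}-\tfrac12\log\det\Lambda .$$

Since $\Lambda\succeq\mathbb E_\gamma S$, concavity of $\log\det$ bounds this above by $\mathbb E_\gamma\mathcal L_i(e,0)$. At $e=\xi_i$ and $S=aI$, it is at least $\mathbb E_\gamma\mathcal L_i(\xi_i,0)-\widetilde O(q)$. On the relaxed set, (5) and strong concavity give

$$\mathcal L_i(e,0)-\mathcal L_i(\xi_i,0)\le\widetilde O(\sqrt p)\|e-\xi_i\|-h^{1-o(1)}\|e-\xi_i\|^2 .$$

Every point at least as good as this trial point therefore satisfies $\mathbb E_\gamma\|e-\xi_i\|^2\lesssim qa\ll1$. By the hypothesis, it has $\|B-B_0\|=O(1)$ and a residual second moment with eigenvalues bounded away from zero and infinity.

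Thus $\log\det\Lambda$ is bounded below on this superlevel set, and no variance with positive weight can approach zero or infinity. The set is compact in the parameters with positive weight, so a maximizer exists.

Given its $(B,\Lambda)$, the unconstrained solutions of Lemma 2 are within $o(1)$ of $\xi_i$. They are feasible for the relaxation and hence are the maximizing variational parameters.

Finally, for either class, $\|V(e-\mu_{iy})\|_\infty\le\|VW_i\|_\infty+O(1)$. The slack in Assumption 1 shows that all original constraints hold. The original and relaxed problems therefore have the same maximizers. ∎

*Proof of Theorem 1.* The empirical second moment of $n\ge q$ independent copies of a vector with dimension $O(q)$ and bounded sub-Gaussian norm has error $O(\sqrt{q/n})$, with probability $1-2e^{-q}$ (Vershynin, 2018, Sections 4.6–4.7). Lemma 3 therefore applies to the labeled sample.

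By (6), the labeled second moment of $(u^\circ,\sigma,W+\nu)$ is $\operatorname{diag}(I,1,\Lambda_0)+\widetilde O(r_n)$. Together with (7), this bounds the errors in $B$ and $\Lambda$. The fixed-dimensional logistic fit has $\widetilde b=\widetilde O(n^{-1/2})$.

Chebyshev's inequality gives $\mathbb E_n[(u^\circ,\sigma)\nu^\top]=\widetilde O(\sqrt{qa/n}+a)$. Consequently,

$$\tfrac12\Lambda_0^{-1/2}(\widetilde B_Y-B_{Y,0})=Z+\widetilde O\big\{\sqrt{q/n}\,(n^{-1/2}+\sqrt a)+r_0\big\},\tag{10}$$

where $Z=\Lambda_0^{-1/2}\mathbb E_n(\sigma W)\sim\mathcal N(0,I/n)$. The second claim follows. ∎

### A.4 The Population Map

For $\omega=(g,w)\in\mathcal D$, let $\beta^\circ(g)$ solve $\mathbb E[\tanh(\beta^\top u^\circ)u^\circ]=g$. The inverse function theorem gives a smooth solution $\beta^\circ=g+O(\|g\|^3)$. Put

$$d^\circ=\frac w{1-\|g\|^2},\qquad\Lambda^\circ=I-\frac{ww^\top}{1-\|g\|^2}.$$

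Let $P_\omega$ be the following law of $(\sigma,\chi)$, where $\chi=(u,x)$. The vector $u$ has the law of $u^\circ$, and

$$\mathbb E_\omega(\sigma\mid u)=\tanh(\beta^{\circ\top}u),\qquad x\mid\sigma,u\sim\mathcal N\{d^\circ(\sigma-g^\top u),\Lambda^\circ\}.$$

Direct calculation gives $\mathbb E_\omega\chi\chi^\top=I$, $\mathbb E_\omega\sigma\chi=\omega$ and $\mathbb E_\omega(\sigma\mid\chi)=\tanh\{\ell(\omega)^\top\chi\}$. Here

$$\ell(\omega)=\big(\beta^\circ+(d^{\circ\top}\Lambda^{\circ-1}d^\circ)g,\ \Lambda^{\circ-1}d^\circ\big)=\omega+O(\|\omega\|^3),$$

and $\Lambda^{\circ-1}d^\circ=w/(1-\|\omega\|^2)$. The true law of $(\sigma,\chi^\circ)$ is $P_{\omega_0}$. Define

$$\Psi(\ell)=\mathbb E[\tanh(\ell^\top\chi^\circ)\chi^\circ],\qquad\Phi(\omega)=\Psi\{\ell(\omega)\}-\omega .$$

Note that $\Phi(\omega_0)=0$ and $D\Psi(\ell)=I+O(\|\ell\|^2)$.

**Lemma 4.** *(i) For sufficiently small $\rho=\max(\|\omega\|,\|\omega_0\|)$,*

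$$\Phi(\omega)=\tfrac23\{(\omega^\top\omega_0)^3\omega_0-\|\omega\|^6\omega\}+O\big(\|g\|^2\|\omega\|^5+\rho^7\|\omega-\omega_0\|\big).$$

*(ii) For bounded $\psi$, there is $c>0$ such that $\|\omega-\omega_0\|\le c\psi$ implies*

$$\|\omega+\Phi(\omega)-\omega_0\|\le(1-c\psi^6)\|\omega-\omega_0\|.$$

*Proof.* (i) Let $f(t)=\tanh t-t$. The laws $P_\omega$ and $P_{\omega_0}$ have the same second moments of $\chi$, so

$$\Phi(\omega)=(\mathbb E_{\omega_0}-\mathbb E_\omega)\big[f\{\ell(\omega)^\top\chi\}\chi\big].$$

Write $t=\tanh(\beta^{\circ\top}u)=g^\top u+O(\|g\|^3)$. Under $P_\omega$, the first four cumulants of $x$ given $u$ are

$$(t-g^\top u)d^\circ,\qquad I+(\|g\|^2-t^2)(d^\circ)^{\otimes2},$$

$$-2t(1-t^2)(d^\circ)^{\otimes3},\qquad-2(1-t^2)(1-3t^2)(d^\circ)^{\otimes4}.$$

The cumulant of each fixed order $k\ge5$ is $O(\|w\|^k)$. Hence the moment tensors of $\chi$ up to order eight differ from those at $\omega=0$ by $O(\|\omega\|^4)$. For a unit vector $y=(y_1,y_2)$, the difference in $\mathbb E(y^\top\chi)^4$ is

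$$-8(y_1^\top g)(y_2^\top w)^3-2(y_2^\top w)^4+O(\|g\|^2\|\omega\|^2)=-2(y^\top\omega)^4+O(\|g\|^2\|\omega\|^2).$$

Now use polarization and the expansion $f(t)=-t^3/3+c_5t^5+c_7t^7+O(|t|^9)$, valid on all of $\mathbb R$. This gives the stated leading term, with remainder $R=O(\|g\|^2\|\omega\|^5+\rho^9)$.

To refine the remainder, use rotation invariance to take $w,w_0\in\mathbb R^2$. Then $R$ is a smooth function of $(g,w,w_0)$ in fixed dimension, with uniformly bounded derivatives near zero. Its Taylor polynomial $R_7$ of degree seven is homogeneous, and rescaling the preceding bound gives $R_7=O(\|g\|^2\|\omega\|^5)$. The function $R-R_7$ has gradient $O(\rho^7)$ and vanishes when $\omega=\omega_0$. This proves (i).

(ii) For small $\psi$ and $\|\omega-\omega_0\|\le\psi$, part (i) gives

$$\Phi(\omega)=-K(\omega-\omega_0)+O\big(\psi^5\|\omega-\omega_0\|^2+\psi^7\|\omega-\omega_0\|\big),\tag{11}$$

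where $K=\tfrac23\|\omega_0\|^4(\|\omega_0\|^2I+3\omega_0\omega_0^\top)$. This proves (ii) for $\psi$ below a constant.

For the remaining compact range, put $m=\|w_0\|$, $k(m)=m/(1-m^2)$ and $\zeta=w_0^\top x^\circ/m$. The Jacobian of $\omega+\Phi(\omega)$ at $\omega_0$ is symmetric. Its eigenvalues orthogonal and parallel to $\omega_0$ are, respectively,

$$\frac{\mathbb E\operatorname{sech}^2(k\zeta)}{1-m^2},\qquad k'(m)\,\mathbb E[\zeta^2\operatorname{sech}^2(k\zeta)].$$

Both are positive. The first is less than one because its numerator is $\mathbb E\operatorname{Var}(\sigma\mid\zeta)<\mathbb E(\sigma-m\zeta)^2=1-m^2$.

For the second, the score for $m$ in the marginal law of $\zeta$ has the form

$$\mathsf s=k'(m)\zeta\tanh(k\zeta)+c_1\zeta^2+c_2 .$$

Since $\mathbb E_m\zeta^2=1$ for every $m$, this score is orthogonal to $1$ and $\zeta^2$. Differentiating $\mathbb E_m[\zeta\tanh\{k(m)\zeta\}]=m$ shows that the eigenvalue equals $1-\mathbb E\mathsf s^2/k'(m)<1$. Continuity in $m$ and bounded second derivatives of $\Phi$ complete the proof. ∎

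### A.5 Empirical Whitening

Let $z_i$ be the variational mean under the reference prior $\mathcal N(\Theta_0u_i^\circ,\Sigma_0)$. Set $u_i=(\mathbb E_Nu^\circ u^{\circ\top})^{-1/2}u_i^\circ$. Write the least-squares decomposition as

$$z_i=\widehat\Theta u_i+\widehat\Sigma^{1/2}x_i,$$

where $\widehat\Sigma$ is the residual second moment. Then $\chi_i=(u_i,x_i)$ satisfies $\mathbb E_N\chi\chi^\top=I$ exactly.

**Lemma 5.** *We have $\widehat\Sigma=\Sigma_0+\widetilde O(r_N)$ and $\widehat\Theta u_i=\{\Theta_0+\widetilde O(r_N)\}u_i^\circ$. Uniformly over bounded $\ell$,*

$$\mathbb E_N[\tanh(\ell^\top\chi)\chi]=\Psi(\ell)+\widetilde O(r_N\|\ell\|^3),\tag{12}$$

$$\mathbb E_n[\{\sigma-\tanh(\ell^\top\chi)\}\chi]=\omega_0-\Psi(\ell)+\widetilde O(r_n).\tag{13}$$

*Proof.* The vectors $\chi_i^*=\chi_i^\circ+(0,\Sigma_0^{-1/2}\nu_i)$ are independent and sub-Gaussian. By (6), their empirical second moment is $I+\widetilde O(r_N)$. Together with (7), this gives the first two claims and

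$$\chi_i=L\{\chi_i^*+\widetilde O(r_0)\},\qquad L=I+\widetilde O(r_N),\tag{14}$$

for a matrix $L$ common to all subjects.

The linear parts of the two sides of (12) agree exactly, so we need only treat $f(t)=\tanh t-t$. We use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022): if $Z_i$ are independent and centered, and $\mathbb E\exp(|Z_i/C_0|^{1/2})\le2$, then

$$\Pr\big\{|\mathbb E_NZ|>CC_0(\sqrt{t/N}+t^2/N)\big\}\le2e^{-t}.$$

For unit $y$, this applies after centering to $\|\ell\|^{-3}f(\ell^\top\chi^*)y^\top\chi^*$, which is bounded by a product of four sub-Gaussian variables. This function is Lipschitz in $(\|\ell\|,\ell/\|\ell\|,y)$, with constant $C(1+\|\chi^*\|^5)$.

Take a net with mesh a sufficiently large negative power of $h$, and take $t=C'q\log h$. Since $N\ge q^3$, the uniform deviation is $\widetilde O(\sqrt{q/N})$. The same argument gives $\sup_{\|y\|=1}\mathbb E_N(y^\top\chi^*)^4=O(1)$.

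We have $|f^{(j)}(t)|\le C|t|^{3-j}$ for $j=0,1,2$. A second-order expansion in $\nu$, using (6), shows that replacing $\chi^*$ by $\chi^\circ$ changes the expectation by $\widetilde O(a\|\ell\|^3)$. By Hölder's inequality and (14), replacing $\chi^*$ by $\chi$ changes the empirical mean by $\widetilde O(r_N\|\ell\|^3)$. This proves (12).

For (13), the summands $\{\sigma-\tanh(\ell^\top\chi^*)\}y^\top\chi^*$ are sub-Gaussian. The same net argument gives deviation $\widetilde O(\sqrt{q/n})$. The two replacements cost $\widetilde O(a)$ and $\widetilde O(r_N)$, because $\|\mathbb E_n\chi^*\chi^{*\top}\|=O(1)$. ∎

Define

$$R_i=\widehat\Sigma^{-1/2}H_i^{-1}\widehat\Sigma^{-1/2},\qquad D_i=\widehat\Sigma^{-1/2}(\operatorname{Diag}H_i)^{-1}\widehat\Sigma^{-1/2},$$

with averages $\bar R$ and $\bar D$. All are $\widetilde O(a)$.

Replacing $\xi_i$ by $\xi_i^\circ$ multiplies each intensity by $e^{O(\psi)}$, and so changes these matrices by $\widetilde O(a\psi)$. Gaussian tails give $\mathbb E\|H(\xi^\circ)^{-1}\|^2\lesssim a^2$. Chebyshev's inequality in Frobenius norm then bounds the sampling error by $\widetilde O(a\sqrt{q/N})$. Since $\widehat\Sigma=\Lambda_0+\widetilde O(\psi)$, we conclude that

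$$\|M\|\lesssim a,\qquad\bar R-\bar D=M+\widetilde O(a\psi).\tag{15}$$

### A.6 Proof of Lemma 1

Let $\tau_i=\gamma_{i1}-\gamma_{i0}$ be the soft labels used in the $t$th M-step, and define

$$\omega_t=\mathbb E_N(\tau\chi).$$

We use the coordinates $e\mapsto\widehat\Sigma^{-1/2}(e-\widehat\Theta u_i)$. In them, write the fitted class means as $\Theta u_i+\sigma d$, the covariance as $\Lambda$, and half the prior log-odds as $\beta^\top u_i$. The reference prior has mean $\widetilde O(r_N)$ and covariance $I+\widetilde O(r_N)$.

**Step 1: the log-odds.** For $\sigma\in[-1,1]$, let $e_i(\sigma)$ be the variational mean under prior mean $\Theta u_i+\sigma d$. The gradient of $\max G_i$ with respect to $\mu$ is $\Lambda^{-1}(e-\mu)$. Integrating between the two class means shows that half the E-step log-odds equals

$$\beta^\top u_i+d^\top\Lambda^{-1}\Big\{\frac12\int_{-1}^1e_i(\sigma)\,d\sigma-\Theta u_i\Big\}.\tag{16}$$

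Put $\ell_t=(\beta-\Theta^\top\Lambda^{-1}d,\ \Lambda^{-1}d)$, where $t=0$ refers to $\widetilde\theta$.

By Theorem 1, $\ell_0=\ell(\omega_0)+\widetilde O(r_n)$. By (7), expression (16) at $\widetilde\theta$ is $\ell_0^\top\chi_i+\widetilde O(r_0\psi)$. Lemma 5 gives

$$\omega_1=(1-\alpha)\Psi(\ell_0)+\alpha\omega_0+\widetilde O(r_N\psi+\alpha r_n)=\omega_0+\widetilde O(r_n).\tag{17}$$

**Step 2: a first bound for the M-step.** Write $\omega=\omega_t$ and $\rho=\rho_t$. We carry inductively the bound

$$N^{-1}\sum_{i>n}\tau_i^2\le C\rho^2,\tag{18}$$

which holds at $t=1$ by Step 1.

The weighted second moment of $(\sigma,\chi)$ has eigenvalues in $[1-\|\omega\|,1+\|\omega\|]$. By (14), Lemma 3 applies. Its least-squares equations are

$$\Theta+dg^\top=\mathbb E_\gamma(eu^\top),\qquad\Theta g+d=\mathbb E_\gamma(\sigma e),$$

$$\Lambda=\mathbb E_\gamma(ee^\top+S)-(\Theta+dg^\top)(\Theta+dg^\top)^\top-(1-\|g\|^2)dd^\top .$$

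If $e=x_i$ and $S=0$, their solution is $(\Theta,d,\Lambda)=(-d^\circ g^\top,d^\circ,\Lambda^\circ)$. By (7), the actual solution differs from this by $\widetilde O(r_0)$. In particular,

$$\|\Theta\|+\|\Lambda-I\|\lesssim\rho^2+r_0,\qquad\Lambda^{-1}d=w+\widetilde O(\rho^3+r_0).$$

**Step 3: the terms of order $a$.** Set $\delta=r_N\rho^2+a\eta$. Apply (8) first to compare with the reference prior, and then with the covariance held fixed. The inequalities in Appendix A.1 give

$$e_i(0)=x_i+\widetilde O(\delta),\qquad e_i(\sigma)=e_i(0)+\sigma R_iw+\widetilde O(\delta\rho).\tag{19}$$

We also retain the bound $e_i(0)=x_i+\widetilde O(r_0)$. By (18), $\mathbb E_N|\tau|$ and $\sup_{\|y\|=1}\mathbb E_N|\tau\,y^\top\chi|$ are $O(\rho+\alpha)$, with the term $\alpha$ coming from labeled subjects. It follows that

$$
\begin{aligned}
\mathbb E_\gamma(\sigma e)&=w+\bar Rw+\widetilde O(\delta\rho+\alpha r_0),\\
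\mathbb E_\gamma(eu^\top)&=\widetilde O(\delta+\alpha r_0),\\
\mathbb E_\gamma(ee^\top+S)&=I+\bar D+\widetilde O(\delta+\alpha r_0).
\end{aligned}
$$

Substituting into the least-squares equations, and using $a\rho^2\le\delta$, gives

$$
\begin{aligned}
d&=d^\circ+\bar Rw+\widetilde O(\delta\rho+\alpha r_0),\\
\Theta&=-d^\circ g^\top+\widetilde O(\delta+\alpha r_0),\\
\Lambda&=\Lambda^\circ+\bar D+\widetilde O(\delta+\alpha r_0).
\end{aligned}
$$

The logistic part of the M-step is strictly concave, with score equation $\mathbb E_N[\tanh(\beta^\top u)u]=g$. The inverse function theorem and (12) give $\beta=\beta^\circ(g)+\widetilde O(r_N\rho^3)$. Returning to the original coordinates proves (2).

**Step 4: the next E-step.** The preceding expansions imply

$$\Lambda^{-1}d=\Lambda^{\circ-1}d^\circ+(\bar R-\bar D)w+\widetilde O(\delta\rho+\alpha r_0).$$

The error in (15) contributes $\widetilde O(a\rho^2)$, and $a\rho^2\le r_0\rho^3+aq^{-1/2}\rho\le\delta\rho$. Therefore

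$$\ell_t=\ell(\omega)+\mathbf M\omega+\widetilde O(\delta\rho+\alpha r_0).\tag{20}$$

By (19), expression (16) equals $\ell_t^\top\chi_i+\widetilde O(\delta\rho)$. All corrections here are $o(\rho)$. Thus (18) holds at the next step with the same constant $C$, and the implicit factors do not accumulate with $t$.

Finally, Lemma 5 gives

$$\omega_{t+1}=(1-\alpha)\Psi(\ell_t)+\alpha\omega_0+\widetilde O(\delta\rho+\alpha r_n).$$

Insert (20), use $D\Psi=I+O(\rho^2)$, and absorb $\alpha\mathbf M\omega$ into $\widetilde O(\alpha r_n)$. This proves (1). ∎

### A.7 Proof of Theorem 2

Put $y_t=\omega_t-\omega_0$. Directly from the definitions,

$$r_N\psi^3+\alpha r_n=\sqrt{q/N}\,(\psi^3+\sqrt\alpha)+r_0(\psi^3+\alpha)\le2\Gamma\mathcal E .$$

As long as the iterates remain within $c\psi$ of $\omega_0$, Lemmas 1 and 4(ii) give

$$\|y_{t+1}\|\le(1-c'\Gamma)\|y_t\|+\widetilde O(\Gamma\mathcal E+a\psi).$$

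We have $r_n\ll\psi$ and $r_0\psi^2/\Gamma\le r_0\Gamma^{-2/3}\ll1$. Hence $\mathcal E+a\psi/\Gamma\ll\psi$, and the iterates never leave this ball. After $\tfrac12\Gamma^{-1}\log^2h$ iterations, the initial error is negligible. Since $r_N=O(\mathcal E)$, part (i) follows from (2).

When $\Gamma\ll1$, combine this bound on $y_t$ with (11). For all subsequent iterations,

$$y_{t+1}=(I-\alpha I-K)y_t+\mathbf M\omega_0+\widetilde O(\Gamma\mathcal E)+o(a\psi).$$

The eigenvalues of $\alpha I+K$ are of order $\Gamma$. Summing the geometric series gives

$$y_T=(\alpha I+K)^{-1}\mathbf M\omega_0+\widetilde O(\mathcal E)+o(a\psi/\Gamma).$$

Now use (2), $2w_0=\psi v+O(\psi^3)$ and $\Lambda_0^{-1/2}\Sigma_0^{1/2}=I+O(\psi^2)$. ∎

### A.8 Proof of Theorem 3

Here $\sqrt{q/N}\le\sqrt\alpha\,\psi\ll a^{2/3}$, so $r_N\ll a^{2/3}$. As long as $\rho_t=O(a^{1/6})$, Lemmas 1 and 4(i) give, for some $c'>0$,

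$$\omega_{t+1}=\big(I+\mathbf M-\tfrac23\|\omega_t\|^6I\big)\omega_t+O\big(\|g_t\|^2\|\omega_t\|^5+h^{-c'}a\rho_t\big).\tag{21}$$

Let $\phi_t=\|\Pi w_t\|$ and $\vartheta_t=\|\omega_t-(0,\Pi w_t)\|/\phi_t$.

**Alignment.** Take $t_1=\lceil C_1h\log\log h\rceil$. The quantity $\|I+\mathbf M\|^{t_1}$ is at most a power of $\log h$. While $\rho_t\lesssim\psi$, every term in (21) other than $(I+\mathbf M)\omega_t$ has norm $\ll a\psi$. Induction therefore gives

$$\|\omega_t-(I+\mathbf M)^{t-1}\omega_0\|\ll\psi,\qquad1\le t\le t_1.\tag{22}$$

The component of the linear trajectory in $\mathcal U$ has norm at least $(1+m_-)^{t-1}\psi/(3\log h)$. Its other component has norm at most $(1+m_--ca)^{t-1}\psi$. For large $C_1$, it follows that

$$\phi_{t_1}\ge2\psi,\qquad\vartheta_{t_1}\le1/\log h,\qquad\phi_{t_1}^6\ll a.$$

The squared norm of the linear trajectory is convex in $t$. Hence also $\rho_{t_1}=\{1+o(1)\}\phi_{t_1}$.

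**Growth and saturation.** For $t\ge t_1$, we maintain

$$\vartheta_t\le1/\log h,\qquad\phi_t^6\le3m_+,\qquad\rho_t\le2(m_+/m_-)^{1/6}\phi_t.\tag{23}$$

Under (23), the remainder in (21) is $O(a/\log^2h)\phi_t$. The spectral gap includes the zero eigenvalue on the $g$ coordinates, so

$$\vartheta_{t+1}\le(1-ca/2)\vartheta_t+O(a/\log^2h).$$

This preserves the first bound in (23). Similarly,

$$m_--\tfrac23\phi_t^6-O\Big(\frac a{\log^2h}\Big)\le\frac{\phi_{t+1}}{\phi_t}-1\le m_+-\tfrac23\phi_t^6+O\Big(\frac a{\log^2h}\Big).$$

If $\tfrac23\phi_t^6\le m_--a/\log h$, then $\phi_t$ grows by a factor of at least $1+a/(2\log h)$. If $\tfrac23\phi_t^6\ge m_++a/\log h$, it decreases. Each step changes it by a factor $1+O(a)$.

Thus $\phi_t$ increases until it enters this band, and then remains there up to a factor $1+O(a)$. This preserves the other bounds in (23). Since $\psi\ge a$, entry takes $O(h\log^2h)$ steps. By (2), $\Lambda_0^{-1/2}\widehat B_{Y,T}=2w_T+o(\phi_T)$, which proves (i).

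**Arbitrary stopping times.** Assume the conditions of (ii), and write $s_n=\sqrt{q/n}$. The definition of $\ell_0$, Theorem 1 and (17) give

$$w_1-w_0=\tfrac12\Lambda_0^{-1/2}(\widetilde B_Y-B_{Y,0})+\widetilde O\{(\psi+\alpha)r_n\}=Z+o(s_n),$$

with $Z$ as in (10).

For $t\le h/\log h$, (22) gives $\omega_t-\omega_0=o(\psi)$. Each increment in (21) is then $\mathbf M\omega_0+o(a\psi)$. Summing these increments and applying (2) yields

$$\tfrac12\Lambda_0^{-1/2}(\widehat B_{Y,t}-B_{Y,0})=Z+(t-1)Mw_0+o\{s_n+(t-1)a\psi\}.$$

The vector $Mw_0$ is deterministic and has norm of order $a\psi$. The isotropic Gaussian vector $Z$ has norm $\{1+o(1)\}s_n$, and its cosine with $Mw_0$ tends to zero. The displayed vector therefore has norm at least $\{1-o(1)\}s_n$.

For $h/\log h<t\le t_1$, (22) gives $\|w_t\|\ge(1+c''/\log h)\|w_0\|$. After $t_1$, we have $\|w_t\|\ge2\psi$ and $\rho_t=O(\|w_t\|)$. In both ranges, (2) bounds the error below by a constant times $\psi/\log h\gg s_n$. ∎

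### A.9 Proof of Proposition 1

(i) Reveal every $\xi_i$, which can only help the estimator. Consider the submodel $\xi=\sigma w+\mathcal N(0,I-ww^\top)$ with $\|w\|^2=\psi^2/(4+\psi^2)$. One labeled observation contributes KL divergence $O(\|w-w'\|^2)$ between two such parameters.

The log density of an unlabeled observation, relative to $\mathcal N(0,I)$, is

$$\varphi_w(x)=-\tfrac12\log(1-\|w\|^2)-\frac{\|w\|^2+(w^\top x)^2}{2(1-\|w\|^2)}+\log\cosh\frac{w^\top x}{1-\|w\|^2}.$$

It is even in $w$, and its quadratic terms cancel. On the plane spanned by $w,w'$, its gradient is therefore $O\{\|w\|^3(1+\|x\|^4)\}$. The inequality $t+e^{-t}-1\le t^2(1+e^{-t})/2$ bounds the unlabeled divergence by

$$\tfrac12(\mathbb E_w+\mathbb E_{w'})(\varphi_w-\varphi_{w'})^2=O(\psi^6\|w-w'\|^2).$$

Let $\varrho=c_1\sqrt{q/(n+N\psi^6)}$, so that $\varrho\ll\psi$. A cap of radius $\varrho$ on the parameter sphere contains $e^{c_2q}$ points separated by $c_3\varrho$. Their pairwise sample divergences are $O(c_1^2q)$. Fano's inequality, with $c_1$ small, proves the claim.

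(ii) By Lemma 2, the first-step embeddings equal $\xi_i+\nu_i+\widetilde O(r_0)$. This is the only property of $z_i$ used in Lemma 5, and it also gives a supervised start with error $\widetilde O(r_n)$.

Ordinary EM corresponds to $e_i(\sigma)=x_i$ and $S=0$ in Appendix A.6. Its least-squares solution is exactly $(-d^\circ g^\top,d^\circ,\Lambda^\circ)$. Consequently, (1) holds without the terms $\mathbf M\omega_t$ and $a\eta\rho_t$. The condition $r_0\psi^2\ll\Gamma$ ensures $\mathcal E\ll\psi$, and the proof of Theorem 2(i) applies without its $a\psi$ term. ∎

### A.10 Proofs for the Example

*Proof of Proposition 2.* Let $V^{(1)},V^{(2)},V^{(3)}$ be the three planar loadings. We have $H(\xi^\circ)=hO^\top FO$, where $F$ is block diagonal with independent blocks

$$F_j=\frac23\sum_{k=1}^3\exp(V^{(k)\top}Z_j)\,V^{(k)}V^{(k)\top},\qquad Z_j\sim\mathcal N(0,I_2).$$

Since $\|F_j^{-1}\|\le e^{\|Z_j\|}$, its inverse is integrable. Invariance under rotation by $120^\circ$ gives $\mathbb EF^{-1}=c_*I$. Hence $M$ is diagonal. The entry corresponding to a column $o$ of $O$ is

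$$a\,J(o),\qquad J(o)=\mathbb E\Big[o^\top F^{-1}o-\frac1{o^\top Fo}\Big]\le c_* .$$

First suppose that $o$ lies in one plane. The integrand is nonnegative and vanishes only when $o$ is an eigenvector of that block. If this held almost surely, linear independence of the three exponentials would force every $V^{(k)}$ to be parallel or perpendicular to $o$. That is impossible. Compactness of the circle gives $J(o)\ge c>0$.

For a general unit vector, write

$$o^\top F^{-1}o-\frac1{o^\top Fo}=\min_t\sum_j\big\{o_j^\top F_j^{-1}o_j-2t\|o_j\|^2+t^2o_j^\top F_jo_j\big\},$$

where $o_j$ is its component in plane $j$. Minimizing separately in each block gives $J(o)\ge c\sum_j\|o_j\|^2=c$.

To construct $O_*$, choose a planar unit vector $o$ maximizing $J$. Use it and its perpendicular in every plane. Then replace its copies $o^{(1)},o^{(2)}$ in the first two planes by $(o^{(1)}\pm o^{(2)})/\sqrt2$.

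For either new vector, $J=c_*-\mathbb E\{2/(A+A')\}$, where $A,A'$ are independent copies of the nonconstant variable $o^\top F_1o$. Strict convexity gives $\mathbb E\{2/(A+A')\}<\mathbb E(1/A)$. The two new eigenvalues are thus equal and exceed all others by a constant multiple of $a$. ∎

*Proof of Corollary 1.* Part (i) follows from Theorem 1 and Theorem 3 with $\mathcal U=\mathbb R^q$.

For (ii), let $\widehat v$ be the unit direction of the fitted class effect, and let $\widehat L$ be half the fitted log-odds of a new subject. Since $Y$ is independent of $X$ given $(\xi,U)$, the advantage is

$$\tfrac12\mathbb E\big[\operatorname{sign}(\widehat L)\tanh\{\ell(\omega_0)^\top\chi^\circ\}\big]=\frac\psi4\big\{\mathbb E[\operatorname{sign}(\widehat L)\,v^\top x^\circ]+o(1)\big\}.$$

Expectations here are conditional on the training data. The new subject satisfies (4) and (5) with probability tending to one. For either fit, (14), (16) and the expansions of $\ell_0$ and $\ell_T$ give

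$$\widehat L/\|\ell_t\|=\widehat v^\top x^\circ+o_P(1),\qquad t\in\{0,T\}.$$

The pair $(\widehat v^\top x^\circ,v^\top x^\circ)$ is within $O(\psi)$ in $L^2$ of a standard Gaussian pair with correlation $\widehat v^\top v$. The advantage therefore equals

$$\frac{\psi}{\sqrt{8\pi}}\{\widehat v^\top v+o(1)\}.$$

For the supervised fit, $\widehat v^\top v\to1$ by Theorem 1. For SCORE, apply Theorem 3 with $\mathcal U$ equal to the top eigenspace. Then $|\widehat v^\top v|\le\|\Pi v\|+\|(I-\Pi)\widehat v\|\to0$. ∎

## References

Cozman, F. G., Cohen, I. and Cirelo, M. C. (2003). Semi-supervised learning of mixture models. *ICML*.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

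Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Sharp analysis of Expectation-Maximization for weakly identifiable models. *AISTATS*.

Ghorbani, B., Javadi, H. and Montanari, A. (2019). An instability in variational inference for topic models. *ICML*.

Giordano, R., Broderick, T. and Jordan, M. I. (2015). Linear response methods for accurate covariance estimates from mean field variational Bayes. *NeurIPS*.

Hall, P., Ormerod, J. T. and Wand, M. P. (2011a). Theory of Gaussian variational approximation for a Poisson mixed model. *Statistica Sinica* 21, 369–389.

Hall, P., Pham, T., Wand, M. P. and Wang, S. S. J. (2011b). Asymptotic normality and valid inference for Gaussian variational approximation. *Annals of Statistics* 39, 2502–2532.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52.

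Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference* 11.

Plummer, S. (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

Serov, V., Balanov, A. and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

Ţifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557.

Turner, R. E. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., Li, M., Xia, Z., Liu, M. and Cai, T. (2025). Semi-supervised clustering through representation learning of large-scale EHR data. arXiv:2505.20731.

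Yacoby, Y., Pan, W. and Doshi-Velez, F. (2020). Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124.
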